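\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The best narrow student of an orthonormal teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best approximation, under Gaussian inputs, of a sum of $k$ orthonormal erf neurons by a network with $n<k$ neurons. For all $n\leq k/2$ the unique optimum copies $n-1$ neurons and averages the others, which proves the copy-average conjecture of \c{S}im\c{s}ek, Bendjeddou, Gerstner and Brea. For large $k$ this remains exactly true up to the ratio $n/k=0.766\ldots$, and it is false beyond. We prove corresponding results for other activations, including ReLU, when the student may apply any function to $n$ linear features.
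\end{abstract}

\section{Introduction}

Let $1\leq n<k\leq N$, let $x$ be a standard Gaussian vector in $\R^{N}$ and let $\sigma(t)=\erf(t/\sqrt{2})$. We wish to approximate a teacher network $F$ in mean square by a student network $h$, where
\begin{equation}
F(x)=\sum_{i=1}^{k}\sigma(x_{i}),\qquad h(x)=\sum_{m=1}^{n}a_{m}\sigma(\langle w_{m},x\rangle),\qquad a_m\in\R,\ w_m\in\R^N.  \label{networks}
\end{equation}
Put $r=k-n+1$. We will show that for $n\leq k/2$ the best student is
\begin{equation}
h_{0}(x)=\sigma(x_{1})+\dots+\sigma(x_{n-1})+r\,\sigma\left(\frac{x_{n}+\dots+x_{k}}{\sqrt{r(2r-1)}}\right),  \label{erfCA}
\end{equation}
uniquely up to a permutation of $x_1,\dots,x_k$. The approximation error is therefore
\[
\frac{r}{3}-\frac{2r^{2}}{\pi}\arcsin\frac{1}{2r}.
\]
For large $k$ we also find the sharp range. The same conclusion holds if $n/k$ tends to a limit below
\[
\gamma^{\ast}=\frac{2\sqrt{3}-3}{2\sqrt{3}+\pi-6}=0.766\ldots,
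\]
and it fails if the limit is above $\gamma^{\ast}$. In the second case we determine the approximation error up to an additive $o(1)$.

The model is the soft committee machine studied by Saad and Solla \cite{SS}, with free output weights for the student. The closest earlier work is that of \c{S}im\c{s}ek, Bendjeddou, Gerstner and Brea \cite{SBGB}. They solve the case $n=1$, show that students whose neurons copy or average disjoint groups of teacher neurons are critical points, and identify (\ref{erfCA}) as the best of these. They conjecture that it is a global minimum on the basis of experiments, in which gradient flow reliably finds it when $n$ is somewhat less than $k/2$. Wider students often end at a point where each neuron nearly copies a different teacher neuron. A point of this second kind will be our competitor above $\gamma^{\ast}$. Much is known about the local minima of related ReLU problems \cite{SaSh,HLS,LLWW}, but we know of no earlier proof of the global optimality of (\ref{erfCA}) for any $2\leq n<k$.

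We use three classical tools: the Hermite expansion \cite[Chapter 11]{OD}, the arcsine formula for erf neurons \cite{SS}, and Sylvester's bound on the rank of the moment (catalecticant) matrices of a sum of $n$ powers \cite{IK}. The main new ingredient is a sharp inequality for the diagonal of a projection which fixes the constant vector.

\section{Optimal students}

The problem becomes easier if the student is given more freedom. We consider the following setting.

\begin{enumerate}
\item An activation $\sigma$ with $\E\sigma(x_{1})^{2}<\infty$ is fixed. It need not be the erf.

\item The teacher has $k$ orthonormal weight vectors and unit output weights. After a rotation it is the function $F$ in (\ref{networks}).

\item The student extracts $n$ linear features $\langle w_{1},x\rangle,\dots,\langle w_{n},x\rangle$.

\item A \emph{general student} $h$ is any square integrable function of these features. This allows biases and any number of further layers. A \emph{two-layer student} has the form given in (\ref{networks}).

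\item The student is charged the error $\Err(h)=\E(F(x)-h(x))^{2}$.
\end{enumerate}

Let $c_{j}$ be the square of the $j$-th coefficient of $\sigma$ in the orthonormal Hermite basis, and put
\[
f(t)=\sum_{j\geq0}c_{j}t^{j},\qquad g(t)=\sum_{j\geq3}c_{j}t^{j}.
\]
Then $\E\sigma(\xi)\sigma(\xi')=f(t)$ for jointly Gaussian standard variables $\xi,\xi'$ with correlation $t$. For the two main examples we have
\[
\begin{array}{llll}
\text{erf:} & c_{1}=\dfrac{1}{\pi},\quad & g(1)=\dfrac{\pi-3}{3\pi},\quad & g'(1)=\dfrac{2\sqrt{3}-3}{3\pi},\\[3mm]
\text{ReLU:} & c_{1}=\dfrac{1}{4}, & g(1)=\dfrac{\pi-3}{4\pi}, & g'(1)=\dfrac{\pi-2}{4\pi}.
\end{array}
\]

Write $x=(x',x'')\in\R^{k}\times\R^{N-k}$. Given a general student $h$, choose an orthogonal projection $P$ of rank $n$ on $\R^{k}$ whose range contains the $\R^k$-components of $w_{1},\dots,w_n$. Then $h$ is a function of $(Px',x'')$, and the conditional expectation of $F$ given these variables is $F_{P}=\E[F\mid Px']$. Hence
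\begin{equation}
\Err(h)=\Err(F_{P})+\E(h-F_{P})^{2}.  \label{pythagoras}
\end{equation}
Let $y=Px'+(\mathrm{Id}-P)\tilde{x}$, where $\tilde{x}$ is an independent copy of $x'$. Given $Px'$, the vectors $x'$ and $y$ are independent and identically distributed, and $\E x_{i}y_{l}=P_{il}$. It follows that $\E F_{P}^{2}=\E F(x')F(y)=\sum_{i,l}f(P_{il})$. With $\one=(1,\dots,1)$ and $\sum_{i,l}P_{il}^{2}=n$ we obtain
\begin{align}
\Err(F_{P})&=(k-n)(c_{2}+g(1))+\psi(P),\quad\text{where}  \label{error}\\
\psi(P)&=c_{1}\Vert\one-P\one\Vert^{2}+ng(1)-\sum_{i,l}g(P_{il}).  \notag
\end{align}
To find the best general student we must therefore minimize $\psi$.

Let $P_{0}$ be the projection onto the span of $e_{1},\dots,e_{n-1}$ and $e_{n}+\dots+e_{k}$. We call $P_{0}$, and any projection obtained from it by permuting coordinates, a \emph{copy-average projection}. We have
\[
\psi_{0}:=\psi(P_{0})=g(1)-r^{2}g(1/r),\qquad (1-1/r)\,g(1)\leq\psi_{0}\leq g(1).
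\]
The corresponding student is
\[
h_{0}(x)=F_{P_{0}}(x)=\sum_{i<n}\sigma(x_{i})+r\,\E_{\xi}\,\sigma\left(\frac{x_{n}+\dots+x_{k}}{r}+\sqrt{1-1/r}\;\xi\right),
\]
with $\xi$ standard Gaussian. We say that $h_{0}$ is \emph{uniquely optimal} in a class of students if the only members with $\Err(h)\leq\Err(h_{0})$ are, up to null sets, $h_{0}$ and its images under permutations of $x_{1},\dots,x_{k}$.

For the erf we have $\E_{\xi}\sigma(t+c\xi)=\sigma(t/\sqrt{1+c^{2}})$, so $h_{0}$ is the two-layer student (\ref{erfCA}). Whenever it is optimal among general students, it thus solves the problem of the introduction. To go further we will use the arcsine formula
\begin{equation}
\E\,\sigma(\langle w,x\rangle)\sigma(\langle w',x\rangle)=f(\langle p,p'\rangle),\qquad f(t)=\frac{2}{\pi}\arcsin\frac{t}{2},  \label{arcsine}
\end{equation}
where $p=\sqrt{2}\,w/\sqrt{1+\Vert w\Vert^{2}}$ and $p'$ is defined likewise. In this way erf neurons correspond to the points $p$ of the open ball of radius $\sqrt{2}$, and the teacher neurons to $e_{1},\dots,e_{k}$. In this case $c_{j}>0$ for odd $j$ and $c_{j}=0$ for even $j$.

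\section{Proof of the main result}

\begin{notation}
All projections are orthogonal. For a projection $P$ we write $Q=\mathrm{Id}-P$ and
\[
d_{i}=P_{ii}=\sum_{l}P_{il}^{2},\qquad q=\Vert Q\one\Vert^{2},\qquad \Delta=\sum_{i}d_{i}(1-d_{i})=\sum_{i\neq l}P_{il}^{2}.
\]
We put $s=r-1=k-n$. The indicator vector of a set $A$ is $\one_{A}$. The submatrix of $M$ with rows in $A$ and columns in $B$ is $M_{AB}$, and $M_{\cdot B}$ consists of the columns in $B$. Vectors and tensors carry the euclidean norm. For matrices $\Vert\cdot\Vert$, $\Vert\cdot\Vert_{F}$ and $\Vert\cdot\Vert_{\ast}$ are the operator, Frobenius and nuclear norms.
\end{notation}

A copy-average projection has $q=0$ and $\Delta=1-1/r$. The first lemma says that for $2n\leq k$ a smaller $\Delta$ requires a proportionally larger $q$.

\begin{lemma}
\label{diagonal}
(i) Let $P$ be a projection of rank $r\geq2$ on $\R^{2r-1}$ with $P\one=\one$. Then $\Delta\geq1-1/r$. If equality holds and $d_{i}=1$ for some $i$, then $d_{i}=1$ for $r-1$ indices $i$.

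(ii) Let $P$ be a projection of rank $n$ on $\R^{k}$, where $2n\leq k$. Then
\[
\Delta+2q\geq1-1/r.
\]
If $q=0$ and equality holds, then $P$ is a copy-average projection.
\end{lemma}

\begin{proof}
(i) Let $K=2r-1=r+s$. Let $A$ index the $s$ largest of the $d_{i}$, let $B$ consist of the other $r$ indices, and put $\epsilon=\sum_{A}(1-d_{i})$. Since $P$ has trace $r$, we have $\sum_{B}d_{i}=1+\epsilon$.

Suppose first that $\epsilon>s/(2r)$, and let $t=\max_{B}d_{i}\leq1$. The range of $P$ contains $\one$, so $d_{i}\geq1/K$ for all $i$. For $i\in B$ the inequality $(d_{i}-1/K)(t-d_{i})\geq0$ gives $d_{i}^{2}\leq(t+1/K)d_{i}-t/K$. For $i\in A$ we have $d_{i}\geq t$. Therefore
\begin{align*}
\Delta&\geq t\epsilon+(1+\epsilon)\left(1-t-\frac{1}{K}\right)+\frac{rt}{K}\\
&=\frac{s(2+2\epsilon-t)}{K}\geq\frac{s(1+2\epsilon)}{K}>\frac{s}{r}.
\end{align*}

Now suppose that $\epsilon\leq s/(2r)$, and define
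\[
\lambda=\frac{\epsilon}{s},\qquad\mu=\frac{1}{r}-\frac{\epsilon}{s},\qquad\theta=s\epsilon-\Vert Q\one_{A}\Vert^{2}.
\]
Then $\mu\geq\lambda$. Since $\sum_{A}\Vert Qe_{i}\Vert^{2}=\epsilon$, the Cauchy-Schwarz inequality gives $\theta\geq0$. Using $Q\one_{B}=-Q\one_{A}$ we find the sums of the off-diagonal entries in the two diagonal blocks:
\begin{align*}
\sum_{i\neq l\in A}Q_{il}&=\Vert Q\one_{A}\Vert^{2}-\epsilon=s(s-1)\lambda-\theta,\\
\sum_{i\neq l\in B}P_{il}&=r-\Vert Q\one_{A}\Vert^{2}-(1+\epsilon)=rs\mu+\theta.
\end{align*}
These sums have $s(s-1)$ and $rs$ terms. We apply $Q_{il}^{2}\geq2\lambda Q_{il}-\lambda^{2}$ in the first block and $P_{il}^{2}\geq2\mu P_{il}-\mu^{2}$ in the second. This shows that the two blocks together contribute at least
\[
s(s-1)\lambda^{2}+rs\mu^{2}+2(\mu-\lambda)\theta\geq s(s-1)\lambda^{2}+rs\mu^{2}=\frac{s}{r}-2\epsilon+2\epsilon^{2}
\]
to $\Delta$. The matrix $Q_{AA}$ is positive semidefinite with trace $\epsilon$, so the two remaining blocks contribute
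\[
2\Vert Q_{AB}\Vert_{F}^{2}=2\left(\epsilon-\Vert Q_{AA}\Vert_{F}^{2}\right)\geq2\epsilon-2\epsilon^{2}.
\]
Adding the contributions gives $\Delta\geq s/r=1-1/r$.

Equality can occur only in the second case, and it forces $Q_{il}=\lambda$ for all $i\neq l$ in $A$. If some $d_{i}$ equals $1$, then $Q$ has a zero row with index in $A$. For $s\geq2$ this gives $\lambda=0$, and hence $\epsilon=0$. For $s=1$ it gives $\epsilon=0$ directly.

(ii) Write $Q=UU^{T}$, where $U$ is a $k\times s$ matrix with orthonormal columns. Let $v=U^{T}\one$, so that $\Vert v\Vert^{2}=q$. Append to $U$ the row $-v^{T}$ and $2s-k\geq0$ zero rows. The resulting matrix $\tilde{U}$ has $2r-1$ rows, and each of its columns sums to zero. The projection onto its column space is
\[
\tilde{Q}=\tilde{U}\left(\mathrm{Id}-\frac{vv^{T}}{1+q}\right)\tilde{U}^{T}.
\]
Its diagonal entries are $Q_{ii}-(Uv)_{i}^{2}/(1+q)$ for $i\leq k$, then $q/(1+q)$, and then zeros. This diagonal differs from that of $Q\oplus0$ by at most $2q$ in the $\ell_{1}$-norm. The function $t(1-t)$ is $1$-Lipschitz on $[0,1]$, so the inequality follows from (i), applied to $\mathrm{Id}-\tilde{Q}$.

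If $q=0$, then $\tilde{Q}=Q\oplus0$ has a zero diagonal entry. In the case of equality (i) shows that it is supported on $r$ coordinates. It has rank $r-1$ and annihilates $\one$, so it is the projection onto the vectors with sum zero on these coordinates. Thus $P$ is a copy-average projection.
\end{proof}

\begin{lemma}
\label{comparison}
There is a number $\alpha$ with $g(1)\leq\alpha\leq4g(1)$ such that every projection of rank $n$ on $\R^{k}$ satisfies

(i) $\psi(P)\geq c_{1}q+g(1)\Delta$,

(ii) $\psi(P)-\psi_{0}\geq c_{1}q+\alpha\left(\Delta-(1-1/r)\right)$.
\end{lemma}

\begin{proof}
Let $j\geq3$. From $|P_{il}|\leq\sqrt{d_{i}d_{l}}$ we get $|P_{il}|^{j-2}\leq(d_{i}^{j-2}+d_{l}^{j-2})/2$. Multiplying by $P_{il}^{2}$ and summing gives
\begin{equation}
\sum_{i,l}|P_{il}|^{j}\leq\sum_{i}d_{i}^{j-1}\leq\sum_{i}d_{i}^{2}=n-\Delta.  \label{powers}
\end{equation}
This proves (i).

For (ii) let $t_{0}=1/r$ and $\alpha_{j}=\sum_{\nu=0}^{j-3}(\nu+1)t_{0}^{\nu}$, so that $1\leq\alpha_{j}\leq(1-t_{0})^{-2}\leq4$. For $t\in[0,1]$ we have
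\begin{align*}
t^{j-1}-t_{0}^{j-1}-(j-1)t_{0}^{j-2}(t-t_{0})&=(t-t_{0})^{2}\sum_{\nu=0}^{j-3}(\nu+1)t_{0}^{\nu}t^{j-3-\nu}\\
&\leq\alpha_{j}(t-t_{0})^{2},
\end{align*}
with equality at $t=t_{0}$ and $t=1$. These are the only values taken by the diagonal entries $\bar{d}_{i}$ of $P_{0}$. Both diagonals have $k$ entries with sum $n$, so
\[
\sum_{i}d_{i}^{j-1}-\sum_{i}\bar{d}_{i}^{\,j-1}\leq\alpha_{j}\left(\sum_{i}d_{i}^{2}-\sum_{i}\bar{d}_{i}^{\,2}\right)=\alpha_{j}\left(1-\frac{1}{r}-\Delta\right).
\]
For $P_{0}$ we have $\sum_{i,l}(P_0)_{il}^j=\sum_i\bar d_i^{\,j-1}$. Together with the first inequality in (\ref{powers}) this proves (ii), with $\alpha=\sum_{j\geq3}c_{j}\alpha_{j}$.
\end{proof}

These two lemmas suffice for $n\leq k/2$. For larger ratios we need two more.

\begin{notation}
Asymptotic statements refer to sequences with $k\rightarrow\infty$, $1\leq n<k$ and $n/k\rightarrow\gamma$, for a fixed activation. If $\gamma<1$, then for a sequence of projections of rank $n$ with $\Delta\leq1$ we put
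\[
\eta=k^{-1/4},\qquad I=\{i:d_{i}>1/2\},\qquad B=\{i:d_{i}\leq\eta\},
\]
\[
b=\one_{B}/\sqrt{|B|},\qquad\beta=\Vert Qb\Vert^{2},\qquad\epsilon_{B}=\sum_{i\in B}d_{i}.
\]
\end{notation}

The condition $\Delta\leq1$ implies
\begin{equation}
\sum_{i}\min\{d_{i},1-d_{i}\}\leq2,\qquad\big||I|-n\big|\leq2.  \label{rounding}
\end{equation}
In particular, at most $2/\eta$ of the $d_{i}$ lie in $(\eta,1-\eta)$, and $|B|/k\rightarrow1-\gamma$. Also $\epsilon_{B}\geq\langle Pb,b\rangle=1-\beta$.

\begin{lemma}
\label{rigidity}
Suppose that $c_{1}>0$, $g(1)>0$ and $\gamma<1$, and consider a sequence of projections of rank $n$ with $\psi(P)\leq\psi_{0}$. Then $\Delta\leq1$ and $q=O(1)$. If in addition $\beta\rightarrow0$, then $P$ is a copy-average projection for all large $k$.
\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{comparison} (i) and $\psi_{0}\leq g(1)$. Suppose that $\beta\rightarrow0$. From
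\[
1\geq\Delta\geq(1-\eta)\epsilon_{B}+\sum_{i\notin B}d_{i}(1-d_{i})
\]
and $\epsilon_{B}\geq1-\beta$ we get $\epsilon_{B}\rightarrow1$ and $\sum_{i\notin B}\min\{d_{i},1-d_{i}\}\rightarrow0$. Taking the trace gives $n=|I|+1+o(1)$. So $|I|=n-1$ for large $k$, and $\epsilon=\sum_{I}(1-d_{i})$ tends to zero.

The complement $I^{c}$ has $r$ elements, and $\sum_{I^{c}}d_{i}=1+\epsilon$. We have $\Vert Q\one_{I^{c}}\Vert\leq\Vert Q\one\Vert+\Vert Q\one_I\Vert\leq\sqrt{q}+\sqrt{n\epsilon}$, and therefore
\[
\tau:=\sum_{i\in I^{c}}\left\Vert Pe_{i}-\frac{\one_{I^{c}}}{r}\right\Vert^{2}=\epsilon+\frac{2}{r}\Vert Q\one_{I^{c}}\Vert^{2}=O\left(\epsilon+\frac{q}{k}\right).
\]
By the triangle inequality the numbers $y_{i}=\sqrt{d_{i}}-r^{-1/2}$ satisfy $\sum_{I^{c}}y_{i}^{2}\leq\tau$. Hence
\[
\sum_{I^{c}}\left(d_{i}-\frac{1}{r}\right)^{2}=\sum_{I^{c}}y_{i}^{2}\left(y_{i}+\frac{2}{\sqrt{r}}\right)^{2}\leq\tau\left(2\tau+\frac{8}{r}\right)\leq o(1)(\epsilon+q).
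\]
For large $k$ it follows that
\[
\Delta-\left(1-\frac{1}{r}\right)=2\epsilon-\sum_{I}(1-d_{i})^{2}-\frac{2\epsilon}{r}-\sum_{I^{c}}\left(d_{i}-\frac{1}{r}\right)^{2}\geq\epsilon-o(1)\,q.
\]
Lemma \ref{comparison} (ii) now gives $0\geq\psi(P)-\psi_{0}\geq c_{1}q/2+g(1)\epsilon$, so $q=\epsilon=0$. The range of $P$ thus contains $\one$ and the $n-1$ vectors $e_{i}$, $i\in I$, and is spanned by them.
\end{proof}

\begin{lemma}
\label{nuclear}
Let $c\geq1$, and suppose that the matrix
\[
H=\begin{pmatrix}\mathrm{Id}_{m}&0\\0&0\end{pmatrix}+\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix}
\]
has rank at most $m+c$, where the second summand has Frobenius norm at most $c$. Then $\Vert G_{22}\Vert_{\ast}$ is bounded by a function of $c$ alone.
\end{lemma}

\begin{proof}
At most $4c^{2}$ singular values of $G_{11}$ exceed $1/2$. So there is a matrix $Y$ with at least $m-4c^{2}$ orthonormal columns such that $\Vert G_{11}Y\Vert\leq1/2$. The matrix $D=\mathrm{Id}+Y^{T}G_{11}Y$ satisfies $\Vert D^{-1}\Vert\leq2$, and
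\[
\begin{pmatrix}D&Y^{T}G_{12}\\G_{21}Y&G_{22}\end{pmatrix}
\]
has rank at most $m+c$. Put $X=G_{21}YD^{-1}Y^{T}G_{12}$. Then $\Vert X\Vert_{\ast}\leq2\Vert G_{21}\Vert_{F}\Vert G_{12}\Vert_{F}\leq2c^{2}$. The Schur complement $G_{22}-X$ has rank at most $c+4c^{2}$ and Frobenius norm at most $c+2c^{2}$. Hence $\Vert G_{22}\Vert_{\ast}\leq2c^{2}+(c+2c^{2})\sqrt{c+4c^{2}}$.
\end{proof}

\begin{theorem}
Let $1\leq n<k\leq N$, and suppose that $c_{1}>0$ and $g(1)>0$.

(i) If $c_{1}>8g(1)$ and $2n\leq k$, then $h_{0}$ is uniquely optimal among general students. This applies to the erf and to the ReLU. For the erf, $h_{0}$ is then also uniquely optimal among two-layer students.

(ii) Let $g'(1)<\infty$, $k\rightarrow\infty$ and $n/k\rightarrow\gamma\in[0,1]$. The least error of a general student is
\[
(k-n)(c_{2}+g(1))+\min\left\{g(1),\,(1-\gamma)g'(1)\right\}+o(1).
\]
If $\gamma<1-g(1)/g'(1)$, then $h_{0}$ is uniquely optimal among general students for all large $k$. If $\gamma>1-g(1)/g'(1)$, then for all large $k$ it is not optimal among them.

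(iii) Let $\sigma(t)=\erf(t/\sqrt{2})$, $k\rightarrow\infty$ and $n/k\rightarrow\gamma\in[0,1]$. The infimum of the errors of two-layer students is
\[
(k-n)g(1)+\min\left\{g(1),\,\frac{1-\gamma}{\gamma}\,g'(1)\right\}+o(1),
\]
where the minimum is $g(1)$ for $\gamma=0$. If $\gamma<\gamma^{\ast}=g'(1)/(g(1)+g'(1))$, then $h_{0}$ is uniquely optimal among two-layer students for all large $k$. If $\gamma>\gamma^{\ast}$, then for all large $k$ it is not optimal among them.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{comparison} (ii),
\[
\psi(P)-\psi_{0}\geq(c_{1}-2\alpha)q+\alpha\left(\Delta+2q-(1-1/r)\right).
\]
Here $c_{1}-2\alpha>0$ and $\alpha>0$. By Lemma \ref{diagonal} (ii) both terms are nonnegative, and both vanish only if $P$ is a copy-average projection. The claim follows from (\ref{pythagoras}) and (\ref{error}). The condition $c_{1}>8g(1)$ reads $\pi<27/8$ for the erf and $\pi<24/7$ for the ReLU.

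\medskip
(ii) We begin with the upper bound. The value $\psi_{0}\leq g(1)$ is always available, and it suffices for $\gamma=0$ because $g'(1)\geq3g(1)$. For $\gamma>0$ let $P$ project onto the span of $\one$ and the vectors with sum zero supported on the first $n$ coordinates. Then $q=0$, the first $n$ diagonal entries equal $1-1/n+1/k$, and all other entries are $O(1/k)$. Since $|g(t)|\leq g(1)|t|^{3}$ on $[-1,1]$,
\[
\psi(P)=n\left(g(1)-g\left(1-\frac{1}{n}+\frac{1}{k}\right)\right)+O\left(\frac{1}{k}\right)\rightarrow(1-\gamma)g'(1).
\]
We have $\psi_{0}\rightarrow g(1)$ if $\gamma<1$, and $\psi_{0}\geq g(1)/2$ always. So this also proves the last assertion of (ii).

For $\gamma=1$ the lower bound follows from $\psi\geq0$. Let $\gamma<1$ and take any sequence with $\psi(P)\leq\psi_{0}$, so that $\Delta\leq1$ and $q=O(1)$. Let $A=\{i:d_{i}\geq1-\eta\}$ and $\epsilon_{A}=\sum_{A}(1-d_{i})$, and let $C$ be the complement of $A\cup B$. By (\ref{rounding}) we have $\epsilon_{A}+\epsilon_{B}\leq2$, $|C|=o(k)$ and $|A|/k\rightarrow\gamma$.

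We bound $\sum_{i,l}g(P_{il})$ row by row. A row $i\in C$ contributes at most $g(1)d_{i}$. In the rows of $A\cup B$ the off-diagonal entries have modulus at most $\sqrt{\eta}$, so together they contribute at most $g(1)\sqrt{\eta}\,\Delta=o(1)$. The diagonal entries in $B$ contribute at most $g(1)\eta^{2}\epsilon_{B}=o(1)$. For $i\in A$ convexity gives $g(d_{i})\leq g(1)-g'(1-\eta)(1-d_{i})$. Since $n=|A|-\epsilon_{A}+\epsilon_{B}+\sum_{C}d_{i}$, we obtain
\begin{equation}
\psi(P)\geq g(1)\epsilon_{B}+(g'(1)-g(1))\epsilon_{A}-o(1).  \label{diffuse}
\end{equation}
The distance from $b$ to the line spanned by $\one$ is $\sqrt{1-|B|/k}$, and $\Vert Q\one\Vert=O(1)$. Thus $\beta\leq\gamma+o(1)$. Moreover
\[
\sqrt{|B|\beta}=\Vert Q\one_{B}\Vert\leq\sqrt{q}+\sqrt{|C|}+\sqrt{|A|\epsilon_{A}},
\]
so that $(1-\gamma)\beta\leq\gamma\epsilon_{A}+o(1)$.

Recall that $\epsilon_B\geq1-\beta$. If $\gamma=0$, then $\beta\rightarrow0$, and (\ref{diffuse}) gives $\psi(P)\geq g(1)-o(1)$. If $\gamma>0$, then (\ref{diffuse}) gives
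\[
\psi(P)\geq g(1)+\frac{\beta}{\gamma}\left((1-\gamma)g'(1)-g(1)\right)-o(1).
\]
As $0\leq\beta/\gamma\leq1+o(1)$, this is the required lower bound. If $(1-\gamma)g'(1)>g(1)$, it also forces $\beta\rightarrow0$, because $\psi(P)\leq g(1)$. Unique optimality then follows from Lemma \ref{rigidity} and (\ref{pythagoras}).

\medskip
(iii) The case $\gamma=0$ is covered by (i), so let $\gamma>0$. The conditional expectation of an erf neuron given $x'$ is again an erf neuron. Replacing $h$ by $\E[h\mid x']$ strictly lowers the error unless it leaves $h$ unchanged, so we may assume that $N=k$. Represent the student neurons by points $p_{1},\dots,p_{n}$ as in (\ref{arcsine}), and define
\[
S_{j}=\sum_{m=1}^{n}a_{m}p_{m}^{\otimes j},\qquad T_{j}=\sum_{i=1}^{k}e_{i}^{\otimes j},\qquad L_{j}=\Vert S_{j}-T_{j}\Vert^{2}.
\]
We write $T_{j}^{A}$ for the second sum restricted to $i\in A$. Expanding (\ref{arcsine}) gives $\Err(h)=\sum_{j\text{ odd}}c_{j}L_{j}$.

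For the upper bound take $a_{m}=1$ and $p_{m}=e_{m}+(e_{n+1}+\dots+e_{k})/n$. These points have squared norm $1+s/n^{2}<2$ for large $k$. We have $L_{1}=0$, and therefore
\begin{align*}
\Err(h)&=kg(1)-2ng(1)-2ns\,g(1/n)+ng(1+s/n^{2})+n(n-1)g(s/n^{2})\\
&=sg(1)+\frac{s}{n}\,g'(1)+O(1/k).
\end{align*}
Together with $h_{0}$ this proves the upper bound. As in (ii), it also shows that $h_{0}$ is not optimal for $\gamma>\gamma^{\ast}$.

For $\gamma=1$ the lower bound again follows from $\psi\geq0$. So let $0<\gamma<1$, and take any sequence of two-layer students with $\Err(h)\leq\Err(h_{0})\leq sg(1)+g(1)$. Let $P$ be a projection of rank $n$ whose range contains all $p_{m}$. Then $\psi(P)\leq\psi_{0}$, so $\Delta\leq1$. Fix an odd integer $J\geq3$. From now on $j$ is odd and at least $3$, and implied constants may depend on $j$, $J$ and $\gamma$. We proceed in four steps.

\smallskip
\emph{Step 1: the moments of the student.} The tensor $R_{j}=S_{j}-P^{\otimes j}T_{j}$ lies in the range of the projection $P^{\otimes j}$. By (\ref{powers}),
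\[
L_{j}=k-\sum_{i,l}P_{il}^{j}+\Vert R_{j}\Vert^{2}\geq s+\Vert R_{j}\Vert^{2}.
\]
Since $c_{1}L_{1}+\sum_{j}c_{j}(L_{j}-s)\leq g(1)$, it follows that $L_{1}=O(1)$ and $\Vert R_{j}\Vert=O(1)$. By (\ref{rounding}) we also have
\begin{align*}
\Vert P^{\otimes j}T_{j}-T_{j}^{I}\Vert^{2}&=\sum_{i,l}P_{il}^{j}-2\sum_{i\in I}\sum_{l}P_{il}^{j}+|I|\\
&\leq\Delta+\sum_{i\notin I}d_{i}^{j}+\sum_{i\in I}(1-d_{i}^{j})\leq1+2j.
\end{align*}
Hence, for every fixed $j$,
\begin{equation}
\Vert S_{1}-\one\Vert=O(1),\qquad\Vert S_{j}-T_{j}^{I}\Vert=O(1).  \label{moments}
\end{equation}

For a polynomial $u$ in $z=(z_{1},\dots,z_{k})$ let $\Lambda(u)=\sum_{m}a_{m}u(p_{m})$. The values of $\Lambda$ on monomials of degree $j$ are the entries of $S_{j}$. Consider the matrix $H=(\Lambda(uv))$, where $u$ runs over the monomials of degree $j$ and $v$ over those of degree $2$. It is a sum of $n$ matrices of rank at most one, and it is a submatrix of a flattening of $S_{j+2}$. By (\ref{rounding}) and (\ref{moments}) it satisfies the hypotheses of Lemma \ref{nuclear} with $c=O(1)$. The identity block has rows $z_{i}^{j}$ and columns $z_{i}^{2}$, $i\in I$.

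For $i\neq l$ the entry in row $z_{i}^{2}z_{l}^{j-2}$ and column $z_{i}z_{l}$ belongs to $G_{22}$. The entries of this kind with $i<l$ lie in distinct rows and distinct columns, so the sum of their moduli is at most $\Vert G_{22}\Vert_{\ast}$. The same holds for $i>l$. Thus
\begin{equation}
\sum_{i\neq l}\left|\Lambda(z_{i}^{3}z_{l}^{j-1})\right|=O(1).  \label{summable}
\end{equation}

\smallskip
\emph{Step 2: eliminating the copied neurons.} Define $k\times k$ matrices, which depend on $j$, by
\[
M_{il}=\Lambda(z_{i}^{3}z_{l}^{j-1}),\qquad V_{il}=\Lambda(z_{i}z_{l}^{j-1}),\qquad E=V-\mathrm{Id}.
\]
Let $A$ now be the set of indices $i$ with $d_{i}\geq1-\eta$ such that, for every $j\leq J$, we have $|M_{ii}-1|\leq\eta$ and $|M_{il}|\leq\eta^{2}$ for all $l\neq i$. Let $C$ be the complement of $A\cup B$. By (\ref{rounding}), (\ref{moments}) and (\ref{summable}) we have $|C|=O(\eta^{-2})=o(k)$, and so $|A|/k\rightarrow\gamma$.

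Let $j\leq J$. By (\ref{summable}) the off-diagonal entries in the rows $A$ of $M$ have sum of squares $O(\eta^{2})$. By (\ref{moments}) we have $\Vert E_{\cdot A}\Vert_{F}=O(1)$. Therefore
\begin{equation}
\Vert M_{AA}-\mathrm{Id}\Vert=O(\eta),\qquad\Vert M_{AC}\Vert_{F}=O(\eta),\qquad\Vert V_{\cdot A}\Vert=O(1).  \label{blocks}
\end{equation}
In particular $M_{AA}$ is invertible for large $k$. Define the subspace
\[
Z=\left\{\sum_{m}t_{m}p_{m}:\ t\in\R^{n},\ \sum_{m}t_{m}\langle p_{m},e_{i}\rangle^{3}=0\text{ for all }i\in A\right\},
\]
which does not depend on $j$. The $|A|$ constraints on $t$ are linearly independent, because a dependence among them would give one among the rows of $M_{AA}$. Hence $\dim Z\leq n-|A|$. Put $\delta=\dist(b,Z)^{2}$. Since $Z$ lies in the range of $P$, we have $\beta\leq\delta\leq1$.

For a polynomial $u$ write $\Lambda(zu)=\sum_{m}a_{m}u(p_{m})p_{m}$ and $\omega(u)=(\Lambda(z_{i}^{3}u))_{i\in A}$. If $\omega(u)=0$, then $\Lambda(zu)\in Z$. For an arbitrary $u$ we apply this to $u-\sum_{l\in A}(M_{AA}^{-1}\omega(u))_{l}\,z_{l}^{j-1}$ and obtain
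\begin{equation}
\Lambda(zu)-V_{\cdot A}M_{AA}^{-1}\omega(u)\in Z.  \label{elimination}
\end{equation}

\smallskip
\emph{Step 3: the columns of $E$.} First take $u=1$. By (\ref{moments}) the vectors $\Lambda(z)$ and $\omega(1)$ are within $O(1)$ of $\one$ and $\one_{A}$, respectively. By (\ref{blocks}), (\ref{elimination}) and $|C|=o(k)$, the vector $\one_{B}-E\one_{A}$ is therefore within $o(\sqrt{k})$ of $Z$. So $\Vert E\one_{A}\Vert\geq\sqrt{|B|\delta}-o(\sqrt{k})$. The diagonal entries of $E$ contribute a vector of norm $O(1)$ to $E\one_{A}$. Applying the Cauchy-Schwarz inequality to the other entries gives
\begin{equation}
\sum_{l\in A}\sum_{i\neq l}E_{il}^{2}\geq\frac{1-\gamma}{\gamma}\,\delta-o(1).  \label{columnsA}
\end{equation}

Next take $u=z_{l}^{j-1}$ with $l\in C$. Then (\ref{blocks}) and (\ref{elimination}) give $\sum_{l\in C}\dist(Ve_{l},Z)^{2}=O(\eta^{2})$. At most $2/\eta$ elements of $C$ lie outside $I$, so (\ref{moments}) gives $\Vert E_{\cdot C}\Vert_{F}=O(\eta^{-1/2})$. Consequently
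\[
\sum_{l\in C}\dist(e_{l},Z)^{2}\leq\left(\Vert E_{\cdot C}\Vert_{F}+O(\eta)\right)^{2}=\Vert E_{\cdot C}\Vert_{F}^{2}+o(1).
\]
The vectors $b$ and $e_{l}$, $l\in C$, are orthonormal, so their squared distances from $Z$ add up to at least $|C|+1-\dim Z$. It follows that
\begin{equation}
\Vert E_{\cdot C}\Vert_{F}^{2}\geq|A|+|C|-n+1-\delta-o(1).  \label{columnsC}
\end{equation}

Finally, for $i\in B$ we have $|P_{il}|\leq\sqrt{\eta}$ for all $l$, and so $\sum_{i\in B}\sum_{l}|P_{il}|^{j}\leq\sqrt{\eta}\,\epsilon_{B}=o(1)$. This sum also bounds $\Vert P^{\otimes j}T_{j}^{B}\Vert^{2}$. Hence
\[
\sum_{i\in B}V_{ii}=\langle S_{j},T_{j}^{B}\rangle=\langle R_{j},P^{\otimes j}T_{j}^{B}\rangle+\sum_{i\in B}\sum_{l}P_{il}^{j}=o(1),
\]
which gives
\begin{equation}
\Vert E_{\cdot B}\Vert_{F}^{2}\geq\sum_{i\in B}(1-V_{ii})^{2}\geq|B|-o(1).  \label{columnsB}
\end{equation}

\smallskip
\emph{Step 4: conclusion.} Since $j\geq3$, the monomials $z_{i}z_{l}^{j-1}$ are all distinct. For $i\neq l$ each of them corresponds to $j$ entries of $S_{j}-T_{j}$. So (\ref{columnsA}), (\ref{columnsC}) and (\ref{columnsB}) imply that, for $j\leq J$,
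\[
L_{j}\geq\sum_{l}E_{ll}^{2}+j\sum_{i\neq l}E_{il}^{2}\geq s+1-\delta+j\,\frac{1-\gamma}{\gamma}\,\delta-o(1).
\]
For $j>J$ we use $L_{j}\geq s$. With $g_{J}(t)=\sum_{3\leq j\leq J}c_{j}t^{j}$ we arrive at
\begin{equation}
\Err(h)-sg(1)\geq(1-\delta)\,g_{J}(1)+\delta\,\frac{1-\gamma}{\gamma}\,g_{J}'(1)-o(1).  \label{final}
\end{equation}
A convex combination of two numbers is at least their minimum. Letting first $k$ and then $J$ tend to infinity proves the lower bound.

Now let $\gamma<\gamma^{\ast}$, so that $\frac{1-\gamma}{\gamma}g_{J}'(1)>g_{J}(1)$ for large $J$. The left side of (\ref{final}) is at most $g(1)$, and $\beta\leq\delta$. Thus
\[
\limsup_{k\rightarrow\infty}\beta\leq\frac{g(1)-g_{J}(1)}{\frac{1-\gamma}{\gamma}g_{J}'(1)-g_{J}(1)}.
\]
The left side does not depend on $J$, and the right side tends to zero as $J\rightarrow\infty$. So $\beta\rightarrow0$, and by Lemma \ref{rigidity} the projection $P$ is a copy-average projection for all large $k$. By (\ref{pythagoras}) the inequality $\Err(h)\leq\Err(h_{0})$ then forces $h=F_{P}$.
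\end{proof}

\textbf{Remark.} The threshold in (ii) is at least $2/3$ for every admissible activation, because $g'(1)\geq3g(1)$. It equals $1/(\pi-2)=0.875\ldots$ for the ReLU and $(2\sqrt{3}-\pi)/(2\sqrt{3}-3)=0.694\ldots$ for the erf. For erf teachers and ratios between $0.694\ldots$ and $\gamma^{\ast}$, the best first layer therefore depends on what follows it. A two-layer student should copy and average, while a general student should not.

For the ReLU the function $h_{0}$ is not a two-layer student, so for two-layer ReLU students the theorem gives only a lower bound. For $n>k/2$ we have not estimated how large $k$ must be, and above the thresholds we have not identified the exact minimizers.

\end{document}
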